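# Compiling Circuits to Expose Arbitrary Gate Faults

Claude

*Autonomous unpublished manuscript*

Suppose that a circuit is wired exactly as in its blueprint, but an adversary has chosen the truth table of every gate. Can a few blackbox probes establish that it is correct on all inputs? Kannan and Tian gave a linear test for read-once formulas whose faulty gates complement their outputs, and asked about general circuits and other faults. We show that the answer is yes after a redesign of linear cost. Every fan-in-two circuit with $n$ inputs and size $s\le 2^{\gamma n/\log^2 n}$, where $\gamma>0$ is a constant, can be compiled into a circuit of size $O(s)$, with two extra inputs and no extra outputs, such that every implementation with the same wiring is either correct on all inputs or wrong on at least a $2^{-11}$ fraction of them. A constant number of random probes therefore tests exact correctness, although no gate is trusted. Without extra inputs or outputs this is impossible. In the same compiled circuit, any number of complementing faults can be located, up to functional equivalence, with $O(s)$ expected probes. A second compiler, with $O(s)$ extra inputs, also handles an adversary who adds $m$ wires. The fraction then becomes $2^{-O(m)}$, which is optimal up to the constant in the exponent.

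Additional Key Words and Phrases: Fault diagnosis, testable circuits, conformance learning, hardware Trojans

## 1 INTRODUCTION

The study of circuits with unreliable gates goes back to von Neumann [10], who showed how to compute when gates fail rarely and independently. Before relying on a manufactured circuit, however, one would like to know that its gates are as good as promised. Testing is a weak tool for this purpose, because a faulty circuit may be wrong on a single input out of $2^n$. The faults may also be deliberate: a manufacturer can change the behavior of gates without changing the wiring [3].

Kannan and Tian [6] posed the problem as follows. We have a *blueprint*, and blackbox access to an *implementation* with the same topology. We must decide whether they agree and, if they do not, find the faults. For read-once formulas over identifiable gates, with faults that complement outputs, they showed that $\Theta(n)$ probes are necessary and sufficient to test equality. They diagnosed implementations that satisfy a balance condition, and showed that diagnosis can otherwise need super-polynomially many probes. They left open general circuits, stuck-at faults, and lower bounds for stochastic faults.

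In this article we take general circuits and let every gate be replaced by an arbitrary function of its two predecessors. If the blueprint is fixed in advance, testing can then require exponentially many probes, even for a formula in which just one variable is read twice (Section 4). We therefore ask whether a given circuit can be cheaply *redrawn* so that it is testable. For circuits with $n$ inputs and size $s\le 2^{\gamma n/\log^2 n}$, we prove the following.

- There is a blueprint of size $O(s)$, with two extra inputs and no extra outputs, for which every implementation is either exactly correct or wrong on a constant fraction of all inputs. Thus $O(1)$ random probes test exact correctness.
- For this blueprint, any set of complementing faults can be diagnosed, up to functional equivalence, with $O(s)$ expected probes. No balance condition is needed.
- If the gates of this blueprint fail at random, the error probability on the worst input is at most a constant times the error probability on a random input.
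- With $O(s)$ extra inputs, the adversary may also add $m$ wires, and an incorrect implementation is still wrong on a $2^{-O(m)}$ fraction of the inputs.

In the language of property testing, the first result makes distinguishing "equal" from "far" the same problem as distinguishing "equal" from "unequal." The second solves the conformance learning problem of [6] for the compiled circuits.

Redesign for testability has a long history. Hayes [5] inserted XOR gates to control internal wires. Saluja and Reddy [9] detect any number of stuck-at faults with three tests, using extra inputs and observable outputs. Popkov gives short tests for any number of complementing faults [7], and for a *single* arbitrarily faulty gate [8]. His results start from a function and do not bound the overhead relative to a given circuit.

The closest work is that of Baig et al. on efficiently testable circuits. Their adversary may fix or complement any wires, but may not otherwise alter gates. Their first compiler [1] has linear size and needs only a constant number of tests and extra pins, provided that all branches of a fan-out are tampered with in the same way. Their second [2] removes this proviso, using about $s^{1/\lambda}$ extra pins and $2^{2\lambda}$ random probes for a parameter $\lambda$. Our fault model contains both of theirs, and we keep the numbers of pins and probes constant simultaneously.

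We take from [1, 2] the plan of exercising every gate and compressing all internal values, and from [2] the use of random inner products for the compression. Our compression tree, with separate seeds for each level, has the shape of Wegman and Carter's [11]. Two further ideas are needed. First, the adversary can reprogram the compressor itself. We build it from read-once formulas and certify them from the root down, in the spirit of [6]. Second, its seeds must come from the circuit's own inputs, where the adversary could read them. We disconnect the seeds from the computation with switches, and certify these switches before anything that relies on them.

## 2 PRELIMINARIES

All arithmetic on bits is in $\mathbb F_2$, so $+$ is XOR and a product is AND. A *circuit* is a directed acyclic graph whose nodes are inputs and gates. Each gate has two predecessors and a *table* $\{0,1\}^2\to\{0,1\}$. The pair of values entering a gate is its *pattern*. The outputs are distinct gates, and the *size* is the number of nodes.

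An *implementation* of a blueprint has the same graph and arbitrary tables. We write $v$ for the function computed at a node of the blueprint and $\hat v$ for the function computed there in the implementation. Stuck or complemented inputs and wires are special cases, since such a fault can be absorbed into the tables that read it. For the same reason, large fan-outs may be replaced by trees of untrusted one-input buffers.

The *distance* of an implementation is the fraction of inputs on which some output is wrong. It is *equivalent* to the blueprint if its distance is zero. A blueprint has *gap* $\delta$ if every inequivalent implementation has distance at least $\delta$.

Our main result, proved in Section 3, is that a constant gap can be had at linear cost.

**Theorem 2.1.** *There are a constant $\gamma>0$ and a polynomial-time algorithm with the following property. Given a circuit $C$ with $n\ge2$ inputs, depth $d$, and size $s\le2^{\gamma n/\log^2n}$, it produces a circuit $C^*$ with $n+2$ inputs, size $O(s)$, and depth $O(d+\log s\log\log s)$, such that $C^*(x,0,0)=C(x)$ for all $x$ and $C^*$ has gap $2^{-11}$.*

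Hence $\lceil 2^{11}\ln(1/\eta)\rceil$ uniform probes expose any inequivalent implementation with probability at least $1-\eta$. There are $2^{O(s)}$ implementations, so by a union bound some fixed set of $O(s)$ probes exposes all the inequivalent ones.

For diagnosis we use the model of [6]. A *fault set* is a set of inputs and gates that complement their values. Different fault sets can produce the same function, so the most one can ask for is the family of all those that explain the blackbox.

**Theorem 2.2.** *Given $C^*$ and blackbox access to $C^*$ with an arbitrary fault set, a randomized algorithm finds, without error, the family of all fault sets that produce the same function. This family is an affine subspace over $\mathbb F_2$. The algorithm uses $O(s)$ probes and polynomial time in expectation.*

In Section 4 we show that some extra pin is necessary. In Section 5 we consider random faults, and then changes to the wiring. An *$m$-wire implementation* adds at most $m$ edges to the blueprint, possibly through new gates, keeping the graph acyclic. Every gate then computes an arbitrary function of all its predecessors.

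**Theorem 2.3.** *Every circuit $C$ of size $s$ can be compiled in polynomial time into a circuit $C^\circ$ of size $O(s)$, with $O(s)$ extra inputs, such that $C^\circ(x,\vec0)=C(x)$ and, for every $m\ge1$, every inequivalent $m$-wire implementation of $C^\circ$ has distance at least $2^{-O(m)}$.*

## 3 TESTING EQUIVALENCE AND LOCATING FAULTS

### 3.1 Two Read-Once Formulas

A *row* has *data* $y_1,\dots,y_\ell$ and *seeds* $r_1,q_1,\dots,r_\ell,q_\ell$, and computes

$$h(y,r,q)=\sum_{b=1}^{\ell} r_b(y_b+q_b).$$

Each term uses one XOR gate and one AND gate, and the terms are added by a balanced tree of XOR gates. For fixed data and uniform seeds, a row takes each value with probability at least $1/4$.

The next lemma certifies a row even when the data it receives may be wrong.

**Lemma 3.1.** *Let $y,\hat y\in\{0,1\}^\ell$ be jointly distributed and independent of the uniform seeds, and let each $y_b$ take each value with probability at least $1/8$. Suppose that an implementation $\hat h$ of the row satisfies $\Pr[\hat h(\hat y,r,q)\ne h(y,r,q)]\le\varepsilon<1/32$. Then there is a fixed $\sigma\in\{0,1\}^\ell$ such that*

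$$\hat h(z,r,q)=h(z+\sigma,r,q)\ \text{ for all } z,r,q,\qquad\text{and}\qquad \Pr[\hat y+\sigma\ne y]\le2\varepsilon.$$

*Proof.* *The summation gates.* Let $\chi$ be the implemented table of a gate in the summation tree. Choose a term $i$ on its left and a term $j$ on its right. With probability $1/4$ we have $y_i+q_i=y_j+q_j=1$. With probability at least $1-4\varepsilon$, the implementation is right for all four settings of $(r_i,r_j)$. Some outcome has both properties. Fixing everything but $r_i,r_j$ at this outcome gives

$$\psi\bigl(\chi(\theta(r_i),\theta'(r_j))\bigr)=r_i+r_j+\text{const}$$

for some one-bit functions $\psi,\theta,\theta'$. All three must be bijections, so $\chi$ is XOR plus a constant.

*The terms.* Write the implemented term $b$ as $\mu_b(r_b,\nu_b(\hat y_b,q_b))$. Call an outcome good if the implementation is right for all four settings of $(r_b,q_b)$. This has probability at least $1-4\varepsilon$. At a good outcome,

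$$\psi\bigl(\mu_b(r_b,\nu_b(\hat y_b,q_b))\bigr)=r_b(y_b+q_b)+\text{const}$$

for some one-bit function $\psi$. Both $\psi$ and $\nu_b(\hat y_b,\cdot)$ must be bijections. Hence $\mu_b(r,z)=r(z+\kappa_b)+\text{const}$, where $\kappa_b$ depends only on the table, and $\nu_b(\hat y_b,q)+\kappa_b=y_b+q$ for both $q$.

Since $4\varepsilon<1/8$, there are good outcomes with $y_b=0$ and with $y_b=1$, and they must have different values of $\hat y_b$. This determines the whole table: $\nu_b(z,q)+\kappa_b=z+\sigma_b+q$ for a constant $\sigma_b$. Moreover, $\hat y_b+\sigma_b=y_b$ at every good outcome.

*Conclusion.* We now have $\hat h(z,r,q)=h(z+\sigma,r,q)+\kappa$ for a constant $\kappa$. The error is $\kappa+\langle r,\hat y+\sigma+y\rangle$. If $\kappa=1$, this is nonzero with probability at least $1/2$. So $\kappa=0$, and the error probability is $\frac12\Pr[\hat y+\sigma\ne y]$. □

A *cell* computes $y_0+ry_1$ with two gates. It has only one seed, and it leaves one ambiguity that we will have to remove.

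**Lemma 3.2.** *Let $(y_0,y_1,\hat y_0,\hat y_1)$ be random bits independent of a uniform bit $r$. Suppose that an implementation of the cell, given $(\hat y_0,\hat y_1,r)$, differs from $y_0+ry_1$ with probability at most $\varepsilon$, and that every value of $(y_0,y_1)$ has probability greater than $2\varepsilon$. Then there are constants $\lambda,\sigma_0,\sigma_1$ such that, with probability at least $1-2\varepsilon$,*

$$\hat y_1=y_1+\sigma_1\qquad\text{and}\qquad\hat y_0=y_0+\lambda y_1+\sigma_0.$$

*Proof.* Write the implementation as $\chi(z_0,\mu(r,z_1))$. With probability at least $1-2\varepsilon$ it is right for both values of $r$, and these outcomes include all four values of $(y_0,y_1)$. So the four choices of $(z_0,z_1)$ give four distinct functions of $r$. It follows that $\chi(0,\cdot)$ and $\chi(1,\cdot)$ are nonconstant and distinct, so $\chi$ is XOR plus a constant. Then $\mu(\cdot,z_1)$ is nonconstant for exactly one $z_1$. The implementation therefore has the form $z_0+(r+\lambda)(z_1+\sigma_1)+\sigma_0$. Comparing this with $y_0+ry_1$ at the outcomes above proves the lemma. □

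### 3.2 The Compiled Circuit

Call the two new inputs $t$ and $p$. Among the inputs of $C$ we reserve seven, named $a,c_1,\dots,c_5,x^*$, and two further disjoint sets, the *tree seeds* and the *guard seeds*. All of them keep their original roles as inputs of $C$.

Write the $j$th output of $C$ as $f_j=f_j'+af_j''$, where $f_j'$ and $f_j''$ do not depend on $a$. Two copies of $C$, with $a$ set to $0$ and to $1$, give a circuit $C_0$ of size $O(s)$ on the other $n-1$ inputs that computes all the $f_j'$ and $f_j''$. We compute constants as $x^*+x^*$ or $x^*+x^*+1$, so that no table in $C_0$ is constant. The circuit $C^*$ has four parts.

**The body.** There are five *control gates*:

$$\alpha=1+tc_1,\quad \beta=1+tc_2,\quad u=tc_3,\quad e_L=tc_4,\quad e_R=tc_5.$$

Every node $w$ of $C_0$, including every input, is followed by a *switch* of five gates:

$$w_1=\alpha w,\quad w_2=w_1+u,\quad w_3=\beta w_2,\quad w^L=w_3+e_L,\quad w^R=w_3+e_R.$$

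We call $w^L$ and $w^R$ the *taps* of $w$. A gate of $C_0$ with predecessors $(v,w)$ now reads $(v^L,w^R)$. The body consists of the control gates, the switches, and the gates of $C_0$. Let $P_j$ be the left tap of the node for $f_j'$, and $Q_j$ the right tap of the node for $f_j''$. When $t=0$, every switch passes its value unchanged, so $P_j=f_j'$ and $Q_j=f_j''$.

**The guard.** The *guarded* gates are the control gates and the gates in the switches of $c_1,c_2,c_3$ and of the tree seeds. The guard $G$ is a single row with these gates as data and the guard seeds as seeds. At most six inputs have a path to any one guarded gate, and none of them is a guard seed or $x^*$.

**The tree.** Let $D$ be least such that $2^D$ is at least the number of body gates. Place the unguarded body gates at the leaves of a complete binary tree of depth $D$, repeating some if necessary. A vertex at depth $i$ carries

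$$k_i=1+2\lceil\log_2(1+\min(i,D-i))\rceil$$

bits, so $k_0=k_D=1$. For $i<D$, these bits are computed by $k_i$ rows with disjoint seeds, each taking as data the $2k_{i+1}$ bits of the two children. The rows at depth $i$ form *layer $i$*. All vertices of a layer use the same tree seeds, and different layers use disjoint ones. Let $V_i$ be the vector of all bits at depth $i$, and let $H=V_0$. All rows, including the guard, read their seeds directly from the inputs.

**The heads.** The first output is computed by three cells, as

$$(P_1+aQ_1)+p\,(G+aH).$$

For $j>1$, the $j$th output is the cell $P_j+aQ_j$. Only the heads read $a$ and $p$.

By construction $C^*(x,0,0)=C(x)$. The tree has $O(\sum_i2^ik_ik_{i+1})=O(2^D)=O(s)$ gates and depth $O(\log s\log\log s)$, which gives the claimed size and depth. The number of reserved inputs is $O(\sum_ik_ik_{i+1})=O(\log s\,(\log\log s)^2)$. This is at most $n$ when $\gamma$ is small enough.

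We need three facts about the blueprint. Call an input *closed* if $t=1$ and $\alpha\ne\beta$. One quarter of all inputs are closed.

**Lemma 3.3.** *On closed inputs, every tap depends only on $c_1,\dots,c_5$, and so no leaf depends on a tree seed. On a uniform closed input, every unguarded body gate sees each pattern with probability at least $1/16$, and takes each value with probability at least $1/8$.*

*Proof.* Here $\alpha,u,e_L,e_R$ are independent and uniform, and $\beta=1+\alpha$. Since $\alpha\beta=0$, every $w_3$ is a function of $(\alpha,u)$. This proves the claim about taps, and every path from a tree seed to a leaf passes through a tap.

Given $(\alpha,u)$, any left tap and any right tap are independent and uniform. So, given $(\alpha,u)$, a gate $w$ of $C_0$ sees a uniform pattern and takes each value with probability at least $1/4$. The latter also holds for an input $w$ whose switch is unguarded. For such $w$, each value of $(\alpha,w)$, $(\beta,w_2)$, $(w_3,e_L)$, and $(w_3,e_R)$ has probability at least $1/8$, and each value of $(w_1,u)$ has probability at least $1/16$. The last pattern belongs to an XOR gate, each of whose values arises from two patterns. □

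**Lemma 3.4.** *Two distinct fixed values of $V_i$ give different values of $H$ with probability at least $1/4$ over the seeds of layers $0,\dots,i-1$.*

*Proof.* If the data at a vertex of layer $j$ differ, its $k_j$ outputs differ by a uniform vector. So the probability is at least $\prod_{j<D}(1-2^{-k_j})$. The first factor is $1/2$. For each $l\ge1$, at most $2^l$ indices have $k_j=1+2l$. Hence the other factors have product at least $1-\sum_{l\ge1}2^l\,2^{-1-2l}=1/2$. □

**Lemma 3.5.** *On a uniform input, each value of $(P_j,Q_j,G,H)$ has probability at least $2^{-8}$, and flipping $x^*$ flips $H$ with probability at least $1/32$.*

*Proof.* With probability $1/4$ we have $t=1$ and $\alpha=0$. Then all body gates are functions of $c_2,\dots,c_5$, and $(P_j,Q_j)$ is uniform. Given these inputs, $G$ and $H$ depend on disjoint seeds, and each takes each value with probability at least $1/4$. This proves the first claim.

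With probability $1/8$, the input is closed and $\alpha=1$. Flipping $x^*$ then flips the first gate of its switch, which is a leaf. The second claim follows from Lemmas 3.3 and 3.4. □

### 3.3 Testing Equivalence of the Implementation

**Theorem 3.6 (The gap in Theorem 2.1).** *Every implementation of $C^*$ with distance $\delta<2^{-11}$ is equivalent to $C^*$.*

*Proof.* Complementing a gate that is not an output, and compensating in the tables that read it, changes no other node. We use this to *normalize* the implementation. We arrange that each bit of $V_1,\dots,V_D$ agrees with the blueprint on at least half of the closed inputs, and that every other gate that is not an output agrees on at least half of all inputs. Consequently, whenever a lemma shows that $\hat v=v+\sigma$ with probability greater than $1/2$ under the distribution assigned to $v$, we have $\sigma=0$.

Call a node *exact* if $\hat v=v$ on every input.

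*Step 1: $G$ and $H$ are nearly right.* Apply Lemma 3.2 to the top cell of the first head, whose seed is $p$. By Lemma 3.5, each value of its data has probability at least $2^{-6}>2\delta$. So the gate computing $G+aH$ is wrong with probability at most $2\delta$.

Now apply Lemma 3.2 to the cell $G+aH$. Its seed $a$ has no path to $G$ or $H$, and each value of $(G,H)$ has probability at least $2^{-6}>4\delta$. Thus, except with probability $4\delta$,

$$\hat H=H\qquad\text{and}\qquad\hat G=G+\lambda H+\sigma_0.$$

There is no path from $x^*$ to $G$. If $\lambda=1$, flipping $x^*$ would therefore flip $H$ with probability at most $8\delta<1/32$, contradicting Lemma 3.5. So $\lambda=0$, and then $\sigma_0=0$.

*Step 2: the guarded gates are exact.* The guard seeds have no path to the guard's data. Each guarded gate takes each value with probability at least $1/4$; for a switch gate, the inputs with $t=0$ already show this. By Lemma 3.1 with $\varepsilon=4\delta$, the guard computes the correct function of its data, and the data are wrong with probability at most $8\delta<2^{-6}$. But a guarded gate is a function of at most six inputs, the same ones in both circuits. If it were ever wrong, it would be wrong with probability at least $2^{-6}$. So all guarded gates are exact.

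In particular, the taps of the tree seeds are exact. Hence, *in the implementation as well as in the blueprint, no leaf depends on a tree seed when the input is closed.*

*Step 3: every row of the tree is correct.* In this step and the next, the input is uniform among closed inputs. By Step 1, $\Pr[\hat H\ne H]\le16\delta$. By Step 2, the pair $(V_i,\hat V_i)$ is independent of the seeds of layers $0,\dots,i-1$.

Suppose inductively that every row in those layers computes the correct function of its data and seeds. Lemma 3.4 gives

$$\Pr[\hat V_i\ne V_i]\le4\Pr[\hat H\ne H]\le64\delta<1/32.\tag{1}$$

If $i<D$, each row of layer $i$ is therefore wrong with probability less than $1/32$. Its data in the two circuits are jointly independent of its seeds. In the blueprint, each data bit is a leaf or the output of a row, so it takes each value with probability at least $1/8$. By Lemma 3.1 the row computes the correct function. This completes the induction, and (1) holds for $i=D$ as well.

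*Step 4: the body is exact.* Fix an unguarded body gate and a pattern. By Lemma 3.3, the pattern occurs in the blueprint with probability at least $1/16$. By (1) and Step 2, it occurs on some input where all body gates are right. So the implemented table is right on this pattern. All unguarded tables in the body are thus correct. By induction in topological order the whole body is exact, and by Steps 2 and 3 so are $G$ and $H$.

*Step 5: the outputs are exact.* The implemented $j$th output is now a function of $(p,a,P_j,Q_j,G,H)$. On a uniform input, every value of this tuple has probability at least $2^{-10}>\delta$. So the function is right on every value. □

### 3.4 Diagnosis of Complementing Faults

The same parts let us read any body gate with a constant number of probes. We can read it only up to an unknown constant, but these constants will be accounted for by linear algebra.

**Theorem 3.7 (Restatement of Theorem 2.2).** *The fault sets that produce the same function as a given faulty copy of $C^*$ form an affine subspace, which can be found without error using $O(s)$ probes and polynomial time in expectation.*

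*Proof.* Let $\varphi_v$ indicate whether node $v$ is faulty, and let $\tilde v$ be its value in the faulty circuit. Now call an input closed if $\tilde t=1$ and $\tilde\alpha\ne\tilde\beta$. Faults only add constants to nodes. This does not affect the proofs of Lemmas 3.3–3.5, so they hold for the faulty circuit.

A *reading* of $v$ is a function $[v]=\tilde v+\sigma_v$ with $\sigma_v$ an unknown constant. The reading of an input is the bit we supply, so $\sigma_v=\varphi_v$. The reading of an output is the bit we see, so $\sigma_v=0$. We will fix one reading for every body gate and every row output. In terms of readings, a row computes

$$\kappa+\sum_b(r_b+\varphi_{r_b})([y_b]+q_b+\lambda_b),\tag{2}$$

and the first head computes

$$\kappa+[P_1]+(a+\varphi_a)([Q_1]+\lambda_1)+(p+\varphi_p)\bigl([G]+(a+\varphi_a)([H]+\lambda_2)+\lambda_3\bigr).\tag{3}$$

The other heads omit the last summand. In each row and head, $\kappa$ and the $\lambda_b$ are known linear forms in the unknowns $(\varphi,\sigma)$.

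*Reading $G$ and $H$.* By taking differences, four probes that vary $p$ and $a$ give $\tilde H$ and $\tilde G+\varphi_a\tilde H+\text{const}$. Sample inputs until flipping $x^*$ flips $\tilde H$. By Lemma 3.5 this takes $O(1)$ expected probes. Since $\tilde G$ does not change, we learn $\varphi_a$. We can now read $G$ and $H$ on any input.

*Reading through a row.* Suppose that we can read a row, and vary its seeds without changing its data. By (2), flipping $q_b$ reveals $\varphi_{r_b}$. Setting $q=0$ and making $r+\varphi_r$ the $b$th unit vector then gives a reading of $y_b$.

Applied to the guard, this lets us read all guarded gates on any input. From them we recognize the closed inputs. Indeed, $[\alpha]$ depends on $c_1$ exactly when $\tilde t=1$. In that case, for a tree seed $w$, the reading $[w_1]$ depends on $w$ exactly when $\tilde\alpha=1$, and $[w_3]$ depends on $c_3$ exactly when $\tilde\beta=1$.

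On closed inputs we can apply the same procedure down the tree, layer by layer. For every row output and every leaf, it gives a setting of the seeds above under which $\tilde H$ is a reading of that node. Evaluating a reading thus costs $O(1)$ probes, regardless of depth.

*Learning the parts.* For a row of length $\ell$, we find the constants in (2) with $O(\ell)$ probes, by letting $r+\varphi_r$ be zero and each unit vector.

An unguarded body gate sees all four patterns on closed inputs. On these inputs, it and its predecessors depend only on $c_1,\dots,c_5$ and at most one other input. So $O(1)$ probes give its table in terms of readings.

For a guarded gate we try all settings of its at most six inputs. A control gate sees all four patterns. An XOR table is determined by one entry. An AND table is determined by three, because complementations preserve the parity of its number of ones. The gate $w_1$ sees two patterns when $\tilde t=0$, and a third with the other value of $\tilde\alpha$. The gate $w_3$ sees two patterns on closed inputs with $\tilde\beta=1$, and a third with $\tilde\beta=0$.

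Finally, Lemma 3.5 lets us sample inputs that realize every value of the arguments of a head. This gives its polynomial, which determines the constants in (3). The expected total is $O(s)$ probes.

*Solving for the faults.* Each row and head gives linear equations in $(\varphi,\sigma)$. A body gate $g$ with predecessors $v,w$ and blueprint table $T$ has learned table $T(y+\sigma_v,z+\sigma_w)+\varphi_g+\sigma_g$. The triples $(\sigma_v,\sigma_w,\varphi_g+\sigma_g)$ that give this table form a coset of a subgroup of $\mathbb F_2^3$, so this too is a set of linear equations. Add the equations for the readings of inputs and outputs.

By induction in topological order, every solution reproduces all readings on all inputs, and hence the function of the blackbox. Conversely, a fault set that produces this function would cause the same run of the algorithm, so it extends to a solution. We output the projection of the solution space onto $\varphi$. □

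## 4 LOWER BOUNDS FOR TESTING

A *tester* must accept the blueprint, and reject each inequivalent implementation, with probability at least $2/3$. Suppose that $N$ implementations are wrong on nonempty, pairwise disjoint sets of inputs. When run on the blueprint, a tester must probe each set with probability at least $1/3$. It therefore needs at least $N/3$ probes.

**Proposition 4.1.** *Consider single-output circuits, and allow no extra inputs or outputs.*

1. *Every circuit for the AND of $n\ge2$ bits needs at least $n/3$ probes.*
2. *A circuit for the constant $0$ in which $k$ inputs have a path to the output needs at least $2^k/3$ probes.*
3. *Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm turns every circuit into an equivalent one that has a tester with polynomially many probes.*

*Proof.* (1) If $x_i$ is stuck at $1$, the circuit is wrong only on the input whose single zero is $x_i$.

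(2) Take a spanning tree, directed toward the output, of the nodes that have a path to it. By computing an AND of literals along this tree, an implementation can compute the indicator of any one assignment to the $k$ inputs.

(3) Compile the circuit and find $k$. If $2^k/3$ exceeds the polynomial bound, the circuit is satisfiable by (2). Otherwise try all $2^k$ assignments. □

Part (2) applies to the formula $\bar x_1\wedge x_1\wedge\dots\wedge x_n$, which is the example mentioned in the introduction. Next we show that the exponent in Theorem 2.3 has the right order, and that the number of extra inputs must grow with $m$.

**Proposition 4.2.** *Every circuit with at least $m$ inputs has an $m$-wire implementation at distance exactly $2^{-m}$. A circuit with $m$ extra inputs that computes the AND of $n$ bits when they are zero has an $m$-wire implementation at distance exactly $2^{-n-m}$.*

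*Proof.* For the first claim, wire $m$ inputs to the last output gate in topological order, and complement it when all of them are $1$. For the second, wire the extra inputs to the output gate, and force it to $0$ when all of them are $0$. □

## 5 STRONGER FAULT MODELS

### 5.1 Random and Time-Varying Faults

A *stochastic implementation* draws its tables from an arbitrary joint distribution, afresh for each evaluation and independently of the input. This includes von Neumann's model, even when a gate's failure probability depends on the gate and on its pattern.

**Corollary 5.1.** *If a stochastic implementation of $C^*$ errs with probability $\varepsilon$ on a uniform input, then it errs with probability at most $2^{11}\varepsilon$ on every input.*

*Proof.* Let $\rho$ be the probability that the tables drawn are inequivalent to $C^*$. The error probability on any input is at most $\rho$, while $\varepsilon\ge2^{-11}\rho$. □

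Gates might also behave well during testing and fail later. As in [4], the remedy is to make the times of the tests unpredictable. Suppose that before each round an adversary chooses all tables, knowing the entire history. A fair coin then decides whether the round is a real use or a uniform probe.

**Corollary 5.2.** *The probability that $j$ real uses of $C^*$ are answered wrongly before any probe fails is at most $(1+2^{-11})^{-j}$.*

*Proof.* Put $\delta=2^{-11}$. Let $Z=(1+\delta)^W$, where $W$ counts the wrong answers to real uses so far, and set $Z=0$ once a probe fails. A round with equivalent tables leaves $Z$ unchanged. In any other round, $W$ increases with probability at most $1/2$, and a probe fails with probability at least $\delta/2$. So $Z$ is a nonnegative supermartingale starting at $1$, and the maximal inequality gives the bound. □

### 5.2 Added Wires

As before, we may assume that no table of $C$ is constant. To build $C^\circ$, insert on every wire of $C$ a *mask gate* that adds a new input to the value on that wire. The body consists of the gates of $C$ and the mask gates. Form one row whose data are all the body gates and whose seeds are new inputs, and add its value to the first output. When all new inputs are zero, $C^\circ$ computes $C$.

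Replacing each mask input by the value of its mask gate is a bijective change of coordinates. So, on a uniform input, the original inputs, the mask gates, and the seeds are independent uniform bits. Every input and every body gate is determined by at most three of these coordinates. Every body gate takes each value with probability at least $1/4$.

**Theorem 5.3 (Restatement of Theorem 2.3).** *For $m\ge1$, every inequivalent $m$-wire implementation of $C^\circ$ has distance at least $2^{-O(m)}$.*

*Proof.* Let the distance be $\delta<1/32$. View the row as a binary tree whose leaves are its terms, each term comprising two gates and two seeds. Mark every vertex that contains an endpoint of a new edge. Also mark the root and all least common ancestors of marked vertices. There are $O(m)$ marked vertices. Deleting them leaves $O(m)$ components, each with at most one marked child, which we call its *hole*.

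The seeds of a component affect the rest of the circuit only through its top vertex. Since the graph is acyclic, they do not affect its data or its hole. With all other inputs fixed, the first output is therefore a one-bit function of a read-once formula in these seeds.

The first two parts of the proof of Lemma 3.1 now apply within each component. Every summation gate other than the parent of the hole has a term of the component on each side, so it is XOR plus a constant. After complementing gates and compensating in their readers, every unmarked term is $r_b(\hat y_b+q_b)$, where $\Pr[\hat y_b\ne y_b]\le4\delta$. No output needs to be complemented, since outputs are wrong with probability at most $\delta$.

Split the terms of each component into those below the parent of the hole, if there is one, and the rest. Call each nonempty part a *group*. The top of the component is a function of its hole and of the sums

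$$\hat S_A=\sum_{b\in A}r_b(\hat y_b+q_b)$$

over its at most two groups $A$. Let $S_A$ be the corresponding sum in the blueprint.

We claim that $\Pr[\hat S_A\ne S_A]\le4\delta$. Fix all inputs except $r_A$, and suppose that $\hat y_A\ne y_A$ and $q_A\ne y_A$. Then $S_A$ is a nonzero linear form in $r_A$ different from $\hat S_A$, so it is uniform given $\hat S_A$. The implemented first output is a function of $\hat S_A$, while the correct one is $S_A$ plus a constant. They differ with probability $1/2$. Since $q_A$ is independent of $(y_A,\hat y_A)$, we get $\Pr[\hat y_A\ne y_A]\le4\delta$, which proves the claim.

Replace each component by its group sums and one gate of fan-in at most three, absorbing the unmarked seeds into the sums. Call the following nodes *anchors*: the remaining inputs, the group sums, the body gates whose terms are unmarked, and the outputs. Each anchor is wrong with probability at most $4\delta$. The other nodes have total fan-in $O(m)$. So, in the implementation, each anchor gate $v$ other than a group sum is a function of a set $U_v$ of earlier anchors, where $|U_v|+1\le J$ for some $J=O(m)$.

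Suppose that $4\delta J<8^{-J}$, and fix any input $\xi$. We show in topological order that every anchor is right on $\xi$. Inputs are right, and a group sum is right once its data are.

Consider any other anchor $v$. A uniform input gives the nodes of $U_v\cup\{v\}$ the same blueprint values as $\xi$ with probability at least $8^{-J}$. To see this, match at most three coordinates for each node that is not a group sum. Given all coordinates except the unmarked seeds, the group sums are independent, and each takes each value with probability at least $1/4$.

Hence there is such an input $\xi'$ on which all these nodes are right. By induction, the implemented values on $U_v$ are the same at $\xi$ and $\xi'$. Thus

$$\hat v(\xi)=\hat v(\xi')=v(\xi')=v(\xi).$$

So all outputs are right on all inputs unless $\delta\ge8^{-J}/(4J)=2^{-O(m)}$. □

## 6 CONCLUSIONS AND OPEN PROBLEMS

For circuits of up to nearly exponential size, a redesign of linear cost lets a few random probes certify every input, on the sole assumption that the wiring is as drawn. We have made no attempt to optimize the gap or the constant in the size. With no extra outputs, two extra inputs suffice and zero do not, and we do not know whether one does. For $m$ added wires, the number of extra inputs needed lies between $m+1$ and $O(s)$, and it would be interesting to make it polynomial in $m$ and $\log s$. Our compilers use fan-out, so they leave open whether a formula can be redrawn as a *formula* with a constant gap. Finally, our diagnosis algorithm uses a linear number of probes even when there are few faults. One may hope to locate $k$ complementing faults with $k\cdot\mathrm{polylog}(s)$ probes.

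## REFERENCES

[1] M. A. Baig, S. Chakraborty, S. Dziembowski, M. Gałązka, T. Lizurej, and K. Pietrzak. 2023. Efficiently testable circuits. In *Innovations in Theoretical Computer Science (ITCS 2023)*, LIPIcs 251, 10:1–10:23.

[2] M. A. Baig, S. Chakraborty, S. Dziembowski, M. Gałązka, T. Lizurej, and K. Pietrzak. 2023. Efficiently testable circuits without conductivity. In *Theory of Cryptography Conference (TCC 2023)*.

[3] G. T. Becker, F. Regazzoni, C. Paar, and W. P. Burleson. 2013. Stealthy dopant-level hardware Trojans. In *Cryptographic Hardware and Embedded Systems (CHES 2013)*, 197–214.

[4] S. Dziembowski, S. Faust, and F.-X. Standaert. 2016. Private circuits III: Hardware Trojan-resilience via testing amplification. In *ACM Conference on Computer and Communications Security*, 142–153.

[5] J. P. Hayes. 1974. On modifying logic networks to improve their diagnosability. *IEEE Trans. Comput.* C-23, 1, 56–62.

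[6] S. Kannan and K. T. Tian. 2019. Locating errors in faulty formulas. *ACM Trans. Algorithms* 15, 3, Article 34.

[7] K. A. Popkov. 2018. Complete diagnostic length 2 tests for logic networks under inverse faults of logic gates. *Proc. Steklov Inst. Math.* 301, 207–212.

[8] K. A. Popkov. 2022. Short single fault detection tests for logic networks under arbitrary faults of gates. *Prikl. Diskr. Mat.* 55, 59–76.

[9] K. K. Saluja and S. M. Reddy. 1974. On minimally testable logic networks. *IEEE Trans. Comput.* C-23, 5, 552–554.

[10] J. von Neumann. 1956. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*. Princeton Univ. Press, 43–98.

[11] M. N. Wegman and J. L. Carter. 1981. New hash functions and their use in authentication and set equality. *J. Comput. System Sci.* 22, 3, 265–279.
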